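# Lossless Multi-core Sampling in Fixed Point: A Square-Root Law for Smooth Gradient Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-core diffusion sampler CHORDS returns approximate outputs early, but promises the exact output of the sequential solver only after all $N$ steps. We determine how early that output can be obtained when the sequential Euler solver stochastically rounds its $d$-dimensional latent to a grid of spacing $u$, using a seed known to the accelerator.

Suppose that $\log d\ll N\le d$, that there are $K\le d$ cores, and that $u=d^{-10}$. For gradient drifts that are 1-Lipschitz with a 1-Lipschitz Jacobian, the optimal number of rounds of drift evaluations is
$$\min\{N,\;N/K+\sqrt{d/K}\},$$
up to logarithmic factors. The upper bound comes from a new rectification rule that revisits only the rounding decisions in doubt. The lower bound covers every black-box algorithm. Its $\sqrt{d/K}$ term holds for every $u$, for a time-independent affine drift, and even if a latent RMSE of order $u/\log^3d$ is allowed.

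## 1. Introduction

Parallel diffusion samplers spend extra cores to shorten the chain of network calls [1–4]. CHORDS, by Han et al. [1], runs a hierarchy of solvers in which slow cores rectify fast ones. It emits a stream of outputs, whose fidelity is measured by latent RMSE against the sequential solver, and it reaches speedups of 2.1 to 2.9 on four to eight cores. Its last output is identical to the sequential one, but comes with no speedup.

We ask how far this guarantee can be improved: **how soon can $K$ cores deliver the identical output?** An accelerator that does so can replace the sequential solver without changing anything downstream.

The answer depends on the fact that a solver rounds its latent at every step. Rounding allows an approximate trajectory to become exact. It also allows one wrong digit to change later digits, which change others in turn. We show that the balance between these effects gives a square-root law in the number of cores.

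Our contributions concern fixed-point latents, seeded stochastic rounding and $\log d\ll N\le d$.

- **A lower bound for all accelerators.** Any black-box algorithm needs $\tilde\Omega(\min\{N,\sqrt{d/K}\})$ rounds, even for the gradient of a fixed quadratic. With fewer rounds, its worst-case latent RMSE is $\Omega(u/\log^3d)$.
- **A matching algorithm.** For smooth gradient drifts and a polynomially fine grid, *sparse rectification* always returns the sequential output. It takes $\tilde O(1+N/K+\sqrt{d/K})$ expected rounds.
- **A plateau for streaming.** For 1-Lipschitz drifts of bounded initial size, RMSE $2u$ is reached in $\tilde O(1+N/K)$ rounds. Under the assumptions of the abstract, the worst-case error then cannot improve by more than logarithmic factors until, up to such factors, the exact output is available.

## 2. Lossless Multi-core Diffusion Solvers

As in [1], we write the sampling ODE as $\mathrm dx=f(x,t)\,\mathrm dt$ on $[0,1]$, with $x\in\mathbb R^d$. Let $h=1/N$, $t_i=ih$, $0<u\le1$ and $x_0\in u\mathbb Z^d$. The *sequential solver* is Euler's method with stochastic rounding [5]:
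$$x_{i+1}=u\left\lfloor \frac{x_i+hf(x_i,t_i)}{u}+U_i\right\rfloor. \tag{1}$$
The floor acts coordinatewise, and the *dithers* $U_i$ are independent and uniform on $[0,1)^d$. The drift is evaluated exactly and only the latent is rounded. The *latent RMSE* of an output $\hat x$ is $\|\hat x-x_N\|/\sqrt d$.

In algorithms and proofs we measure latents in units of $u$. Then (1) reads
$$x_{i+1}=x_i+\lfloor g_i(x_i)+U_i\rfloor,\qquad g_i(y)=\tfrac hu f(uy,t_i). \tag{2}$$
Throughout, $\ell=\log d$, the dimension $d$ is sufficiently large, and $C$ denotes an absolute constant. Unmarked norms are Euclidean or operator norms. Tildes hide powers of $\log(d/u)$.

### 2.1 Rectification under Rounding

For reals $\alpha,\beta$ and $U$ uniform on $[0,1)$, the difference $\Delta=\lfloor\alpha+U\rfloor-\lfloor\beta+U\rfloor$ satisfies
$$\Delta\in\{\lfloor\alpha-\beta\rfloor,\lceil\alpha-\beta\rceil\},\qquad \mathbb E\Delta=\alpha-\beta,\qquad \operatorname{Var}\Delta\le|\alpha-\beta|. \tag{3}$$
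We call $\Delta\neq0$ a *flip*. A flip requires the *margin* $\operatorname{dist}(\beta+U,\mathbb Z)$ to be at most $|\alpha-\beta|$.

The simplest way to correct a whole path is a Picard sweep that reuses the dithers:
$$y^{k+1}_0=x_0,\qquad y^{k+1}_{i+1}=y^{k+1}_i+\lfloor g_i(y^k_i)+U_i\rfloor. \tag{4}$$
All evaluations in one sweep can be made in parallel.

**Proposition 2.1.** *Let $f$ be 1-Lipschitz in $x$, with $\|f(x_0,t)\|\le\sqrt d$ for all $t$. Starting from the constant path, $O(\log(2N/u))$ sweeps of (4) give an output with $\mathbb E[\mathrm{RMSE}^2]\le4u^2$.*

A heuristic shows why further progress is harder. An error of $\rho$ grid units, spread by the drift over all coordinates, causes about $\tau\sqrt d\,\rho$ flips in time $\tau$. These flips create an error of $(\tau\sqrt d\,\rho)^{1/2}$. The two errors balance at $\rho^2=\tau^2d$, so a window of length $\tau$ contains about $\tau^2d$ doubtful decisions. If one evaluation settles one decision, then $K$ cores can handle a window of length $\sqrt{K/d}$. The theorems below justify this count in both directions.

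### 2.2 The Framework

**Framework 2.2 (Black-box $K$-core solver).** An algorithm has the following components.

1. *Input:* $x_0$, $N$, $u$ and all dithers. Private randomness is allowed.
2. *Rounds:* in each round it evaluates $f$ at up to $K$ points of $\mathbb R^d\times[0,1]$, chosen using the answers from earlier rounds.
3. *Communication:* communication, memory and real arithmetic are free.
4. *Termination:* after $R$ rounds it returns $\hat x$. Its speedup is $N/R$.

This includes CHORDS with any initialization sequence, and the methods of [2–4].

**Definition 2.3 (Admissible drift).** A drift is *$(L,H)$-admissible* if, for every $t$:

- $f(\cdot,t)$ is a gradient field;
- its Jacobian has norm at most $L$ and is $H$-Lipschitz in $x$;
- $\|f(x_0,t)\|\le\sqrt d$.

No regularity in $t$ is required. The gradient condition holds for the probability-flow ODE with exact scores.

### 2.3 The Optimal Speedup

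**Theorem 2.4 (Lower bound).** *There is an absolute constant $\gamma>0$ with the following property. Let $N\le d$ and $\delta\in(0,1)$ satisfy $\delta N\ge\ell/\gamma$. Fix any $u$ and $x_0$, and any $K$-core solver with*
$$1\le R\le\min\Big\{(1-\delta)N,\ \frac{\gamma\delta}{\ell^3}\sqrt{\frac dK}\Big\}.$$
*Then there is a symmetric matrix $M$ with $\|M\|\le1$ such that, for the $(1,0)$-admissible drift*
$$f(x,t)=\tfrac u2\mathbf 1+M(x-x_0),$$
*the latent RMSE is at least $\gamma\delta u/\ell^3$ with probability at least $1-1/d$.*

Rounding is the only source of difficulty here. Without it, the Euler output is a series in the vectors $M^k\mathbf 1$ with factorially decaying coefficients. One core computes that series to relative accuracy $\epsilon$ in $O(\log(1/\epsilon))$ calls.

**Theorem 2.5 (Upper bound).** *Let $N\le d$, $L\ge1$ and $Hu\le d^{-10}$. For every $(L,H)$-admissible drift, the solver of Section 3 always returns $x_N$. Its expected number of rounds is*
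$$O\Big(\Big(\frac NK+L+L\sqrt{\frac dK}\Big)\Big(L+\log\frac1u+\ell^2\Big)\Big).$$

The precision condition asks for $\log_2H+10\log_2d$ fractional bits. It is vacuous for affine drifts.

**Corollary 2.6 (Square-root law).** *Let $2\ell/\gamma\le N\le d$, $1\le K\le d$ and $u=d^{-10}$. Let $R^*$ be the least number of rounds in which some $K$-core solver returns $x_N$ with probability at least $2/3$ for every $(1,1)$-admissible drift. Then*
$$R^*=\tilde\Theta\Big(\min\Big\{N,\frac NK+\sqrt{\frac dK}\Big\}\Big),\qquad \frac N{R^*}=\tilde\Theta\Big(\min\Big\{K,\,1+N\sqrt{\frac Kd}\Big\}\Big).$$

## 3. Instantiation with Sparse Rectification

The rule in [1] corrects an entire latent with one difference of drift evaluations. We spend one such difference on each doubtful rounding decision. Since the Jacobian is symmetric, perturbing input coordinate $c$ reveals how output coordinate $c$ responds to every small perturbation. The decision can then be remade later with no further call.

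**Windows.** Let $C_2$ be a large absolute constant, and set
$$\eta=hL,\quad W=\Big\lfloor\min\Big\{K,\frac1{4\eta},\frac1\eta\sqrt{\frac Kd}\Big\}\Big\rfloor,\quad \tau=W\eta,\quad m=\lceil C_2\ell\rceil,\quad F=C_2\eta\tau\ell.$$
If $W=0$ or $C_2\eta\ell>1$, run the sequential solver. Otherwise apply Algorithm 1 to consecutive windows of $W$ steps, the last of which may be shorter. Note that $W\le K$, $\tau\le1/4$ and $\tau^2d\le K$.

**Algorithm 1 (Sparse rectification on one window).** Renumber the steps from $0$, so that $x_0$ is the exact latent at the start of the window.

1. **Warm start.** Begin with the constant path. Apply the simultaneous update $y_i\leftarrow x_0+\lfloor\sum_{j<i}g_j(y_j)\rfloor$ a total of $\lceil C_2(L+\log(d/u))\rceil$ times. Call the result $y^0$.

2. **Draft.** Compute $y^1,\dots,y^{m+1}$ by (4). Put $y=y^{m+1}$, evaluate every $g_i(y_i)$, and define
$$\hat g_i=g_i(y_i^m),\qquad \mu_{i,c}=\operatorname{dist}(\hat g_{i,c}+U_{i,c},\mathbb Z),\qquad J_i[v]=g_i(y_i+v)-g_i(y_i).$$

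3. **Find suspects.** Set $r^0_{i,c}=|g_i(y_i)_c-\hat g_{i,c}|+F$ and $S_0=\{(i,c):\mu_{i,c}\le r^0_{i,c}\}$. For $k=0,\dots,m-1$, draw fresh random signs $\sigma^s_{j,c}$ for $s=1,\dots,m$, and compute
$$v_i^s=\sum_{(j,c)\in S_k,\ j<i}\sigma^s_{j,c}e_c,\qquad q^k_{i,c}=\frac1m\sum_{s=1}^m\big(J_i[v_i^s]\big)_c^2,$$
$$r^{k+1}_{i,c}=r^k_{i,c}+\frac{q^k_{i,c}}{4\eta\tau},\qquad S_{k+1}=\{(i,c):r^k_{i,c}<\mu_{i,c}\le r^{k+1}_{i,c}\}.$$
Let $S=S_0\cup\dots\cup S_m$.

4. **Rectify.** Evaluate $J_i[e_c]$ for all $(i,c)\in S$. With no further calls, set $z_0=x_0$ and
$$z_{i+1,c}-z_{i,c}=\begin{cases}\big\lfloor g_i(y_i)_c+\langle J_i[e_c],z_i-y_i\rangle+U_{i,c}\big\rfloor,&(i,c)\in S,\\ y_{i+1,c}-y_{i,c},&(i,c)\notin S.\end{cases}$$

5. **Verify.** Check in one round that $z$ satisfies (2). If it does not, recompute the window sequentially.

**Remark on Algorithm 1.** A flip may act strongly on a few coordinates with large margins, so a single margin threshold is not enough. Step 3 estimates how much the current suspects can influence each later decision, and widens that decision's threshold accordingly. Each generation of suspects is at most half as large as the previous one in expectation. All evaluations are made at grid points.

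## 4. Consequences and Analysis

This paper reports no experiments. We describe what the bounds imply.

**The effect of the number of cores.** Corollary 2.6 has the following regimes, up to logarithmic factors.

| Steps | Cores | Optimal lossless speedup |
|---|---|---|
| $N\le\sqrt d$ | $K\le d/N^2$ | $1$ |
| $N\le\sqrt d$ | $d/N^2\le K\le d$ | $N\sqrt{K/d}$ |
| $N\ge\sqrt d$ | $K\le N^2/d$ | $K$ |
| $N\ge\sqrt d$ | $N^2/d\le K\le d$ | $N\sqrt{K/d}$ |

**The last output of CHORDS.** Suppose $N/\ell\to\infty$ and $K\le d/(N^2\ell^7)$. Then Theorem 2.4 applies with $\delta\to0$, and the best worst-case lossless speedup is $1+o(1)$. For large latents and few cores, the $N$ rounds that CHORDS takes for its identical output are therefore asymptotically optimal. Under the assumptions of Corollary 2.6, they can be greatly reduced once $K$ exceeds $\max\{1,d/N^2\}$ by a large power of $\ell$.

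**Diffusion streaming.** Proposition 2.1 reaches RMSE $2u$ in $\tilde O(1+N/K)$ rounds. By Theorem 2.4, no stream can guarantee RMSE $o(u/\ell^3)$ before round $\tilde\Omega(\min\{N,\sqrt{d/K}\})$. Outputs between these two times can gain only logarithmic factors in the worst case.

**Rounding to nearest.** Adding $(u/h)(U_i-\frac12\mathbf 1)$ to the drift at time $t_i$ turns (1) into rounding to nearest. The lower bound thus also holds for that rule, with an affine drift whose offset depends on time.

**Scope.** The bounds are asymptotic and worst-case, and give no numerical prediction for the models tested in [1]. The hard drift is a gradient field, but we do not realize it as the exact score of a diffusion. Learned drifts need not be gradients, so Theorem 2.5 does not automatically cover them. We have not optimized the precision condition or the dependence on $L$.

## 5. Related Works and Discussions

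**Parallel diffusion solvers.** Picard iteration [2], parareal [3], Anderson acceleration [4] and CHORDS [1] gain speed by stopping at an approximate output. Their guarantees of exact agreement need as many rounds as the sequential solver. Autospeculation [6] accelerates stochastic samplers while preserving the output distribution, which is a different requirement from preserving the output for a given seed.

**Exact Picard iteration.** The closest work is that of Grazzi and Zanella [7]. They observe that a piecewise constant Picard map can reach its fixed point early. They simulate $d$ steps of random walk Metropolis exactly in $\tilde O(\sqrt d)$ rounds on $O(\sqrt d)$ processors, and approximately in $\tilde O(1)$ rounds on $O(d)$ processors. Their analysis contains a square-root error recursion, and Proposition 2.1 and our draft step adapt that idea to rounding. Their exact guarantee stops improving at $\sqrt d$ rounds. For our problem, the suspect search and rectification keep improving with $K$, down to polylogarithmically many rounds, and we prove that this dependence on $K$ is optimal.

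**Lower bounds.** Xun and Price [8] prove a query lower bound, and Kou and Wang [9] prove round lower bounds, for sampling with approximate scores. Their difficulty comes from hidden structure in the target distribution. Ours comes from rounding, on an ODE that is otherwise easy.

**Techniques.** Gaussian conditioning under adaptive matrix–vector queries is standard [10]. The determinant count in Lemma A.2 is a form of the elliptical potential argument. Step 3 uses the second-moment sketch of [11]. The use of $e^{z-z^2}\le1+z$ in Lemma A.6 is familiar from second-order regret bounds [12].

## 6. Conclusion

For smooth gradient drifts, a fine fixed-point grid and seeded stochastic rounding, the optimal lossless speedup is $\tilde\Theta(\min\{K,1+N\sqrt{K/d}\})$ in the range of Corollary 2.6. It remains open whether the lower bound holds for exact diffusion scores, and whether the upper bound holds at the low precisions used in practice.

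## A. Proofs

We work in grid units. An event is *likely* if it has probability $1-O(d^{-2})$.

We use two martingale inequalities. Let $X_n$ be martingale differences with $|X_n|\le b$, and let $\Sigma=\sum_n\mathbb E[X_n^2\mid\text{past}]$.

- **Freedman [13].** If $\Sigma\le v$, then $\mathbb P(|\sum X_n|\ge t)\le2\exp(-t^2/(2v+2bt))$.
- **Rosenthal–Burkholder [14, Theorem 4.1].** For $q\ge2$, $\|\sum X_n\|_{L^q}\le C(\sqrt q\,\|\Sigma\|_{L^{q/2}}^{1/2}+qb)$.

### A.1 Proof of Proposition 2.1

For an $L$-Lipschitz drift with $\|f(x_0,t)\|\le\sqrt d$, equation (2) gives
$$\|x_{i+1}-x_0\|\le(1+hL)\|x_i-x_0\|+h\sqrt d/u+\sqrt d.$$
Hence
$$\|x_i-x_0\|\le e^L\sqrt d\,(1/u+N). \tag{5}$$

Now take $L=1$. Put $E_k(i)=(\mathbb E\|x_i-y_i^k\|^2)^{1/2}$ and $s=h\sum_{j<i}E_k(j)$. Both $x_j$ and $y^k_j$ depend only on the dithers before step $j$. By (3), $x_i-y_i^{k+1}$ is therefore $\sum_{j<i}(g_j(x_j)-g_j(y_j^k))$ plus a martingale. The martingale has second moment at most
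$$\sum_{j<i}\mathbb E\|g_j(x_j)-g_j(y_j^k)\|_1\le\sqrt d\,s.$$
Thus $E_{k+1}(i)\le s+(\sqrt d\,s)^{1/2}\le2s+\sqrt d/4$. Iterating gives
$$E_k(N)\le\frac{e^2}4\sqrt d+\frac{2^k}{k!}\max_iE_0(i).$$
By (5), this is at most $2\sqrt d$ after $O(\log(2N/u))$ sweeps. ∎

### A.2 Proof of Theorem 2.4

The plan is to track how far the true latents are from the span of the queries. If they are far, many rounding decisions are still random given the answers. That randomness keeps later latents far from the span of the next round as well.

**The instance.** Translate so that $x_0=0$. Let $G$ be symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. For a small absolute constant $\gamma_0$, set
$$\kappa=\frac{\gamma_0h}{\ell\sqrt d},\qquad A=\kappa G,\qquad M=A/h.$$
Then $g_i(x)=g(x):=\frac h2\mathbf 1+Ax$. By the standard bound $\mathbb P(\|G\|>3\sqrt d)\le2e^{-d/4}$, it is likely that $\|A\|\le\eta_0:=3\gamma_0h/\ell$, and hence that $\|M\|\le1$.

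A query reveals $Av$ for one vector $v$. Let $V_r$ be the span of the vectors queried in the first $r$ rounds. Treat the output as the only query of round $R+1$, and put $V_{R+2}=V_{R+1}$. Then $\dim V_{R+1}\le2KR$.

Let $\mathcal H_r$ consist of all dithers, the private randomness and the answers from the first $r$ rounds. It determines $V_{r+1}$.

**Lemma A.1.** *It is likely that $\|Ax_i\|_\infty\le h/4$ for all $i\le N$.*

*Proof.* Condition on $\|A\|\le\eta_0$, so that $\|A(I+A)^k\|\le2\eta_0$ for $k\le N$. Let $T$ be the first index at which the claim fails, and put
$$\xi_j=\big(\lfloor g(x_j)+U_j\rfloor-g(x_j)\big)\mathbb 1_{j<T}.$$
For $i\le T$,
$$Ax_i=\frac h2\sum_{k<i}A(I+A)^k\mathbf 1+\sum_{j<i}A(I+A)^{i-1-j}\xi_j.$$

The first term is $\alpha\mathbf 1+w$, where $|\alpha|\le\eta_0$, $w\perp\mathbf 1$ and $\|w\|\le\eta_0\sqrt d$. The law of $A$ is invariant under conjugation by orthogonal maps fixing $\mathbf 1$, so the direction of $w$ is uniform in $\mathbf 1^\perp$. Each coordinate of this term is thus at most $C\eta_0\sqrt\ell$ in absolute value, with probability $1-d^{-5}$.

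Given $A$ and the past, the coordinates of $\xi_j$ are independent and centered. They are bounded by $1$ and have variance at most $h$. So each coordinate of the second term is a martingale with $b=2\eta_0$ and $\Sigma\le4\eta_0^2$. By Freedman's inequality, it is at most $C\eta_0\ell$ in absolute value, with probability $1-d^{-5}$.

For small $\gamma_0$, the two bounds sum to at most $h/4$. A union bound over indices and coordinates rules out $T\le N$. ∎

**Live pairs.** Call $(i,c)$ *live* if $\theta_{i,c}:=1-U_{i,c}\le h$. On the event of Lemma A.1, every $g(x_i)_c$ lies in $[h/4,3h/4]$. Coordinate $c$ then increases by one at step $i$ if $(i,c)$ is live and $g(x_i)_c\ge\theta_{i,c}$, and otherwise stays fixed.

A live pair is *single* if its coordinate has no other live pair. The number of live pairs in a coordinate is $\mathrm{Bin}(N,1/N)$, so it is likely that every coordinate has at most $\ell$ of them.

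Renumber the coordinates in order of their first live step, placing those with none last. This depends only on the dithers, so it leaves the law of $A$ unchanged. Order the live pairs lexicographically.

Define an auxiliary path by $\tilde x_0=0$ and, at live pairs,
$$Y_{i,c}=g(\tilde x_i)_c+\nu\zeta_{i,c},\qquad \tilde x_{i+1,c}=\tilde x_{i,c}+\mathbb 1\{Y_{i,c}\ge\theta_{i,c}\}.$$
Here $\nu=d^{-6}$ and the $\zeta_{i,c}$ are independent standard Gaussians. At all other pairs the coordinate stays fixed. We always have $\|\tilde x_i\|\le d^{3/2}$.

Each margin $\operatorname{dist}(g(x_i)_c+U_{i,c},\mathbb Z)$ is uniform on $[0,\frac12]$. So it is likely that all margins exceed $\nu\ell$ and that all $|\zeta_{i,c}|\le\ell$. On these events and that of Lemma A.1, induction gives $\tilde x=x$.

**Probed coordinates.** For a subspace $V$, let $P$ be the projector onto $V^\perp$. Put $Q=P+\varepsilon I$ with $\varepsilon=d^{-20}$. The Cholesky pivots of $Q$ are
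$$D_c=\min\{z^\top Qz:\ z_c=1,\ z_{c'}=0\text{ for all }c'>c\}.$$
We say that $V$ *probes* $c$ if $D_c<1/2$.

**Lemma A.2.**

*(a) $V$ probes at most $C\ell\dim V$ coordinates. Every subspace containing $V$ probes them too.*

*(b) Let $\mathcal Y$ be a box of integer vectors of norm at most $d^{3/2}$, in which coordinate $c$ takes $n_c+1$ values. Let $\omega$ be the sum of $n_c$ over the probed coordinates. For $\rho\ge1$, at most $2^{\omega+1}e^{80\rho^2\ell}$ points of $\mathcal Y$ lie within distance $2\rho$ of $V$.*

*Proof.* (a) We have $\prod_cD_c=\det Q\ge\varepsilon^{\dim V}$ and $D_c\le1+\varepsilon$, which gives the count. Enlarging $V$ decreases $Q$, and hence every $D_c$.

(b) Write $y^\top Qy=\sum_cD_c(y_c+\alpha_c)^2$, where $\alpha_c$ depends only on $y_{c+1},\dots,y_d$. Sum $\exp(-16\ell\,y^\top Qy)$ over $y_1$, then over $y_2$, and so on.

A probed coordinate contributes a factor of at most $n_c+1\le2^{n_c}$. Any other coordinate contributes at most
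$$\sup_\alpha\sum_{k\in\mathbb Z}e^{-8\ell(k+\alpha)^2}\le1+3d^{-2}.$$
The total is therefore at most $2^{\omega+1}$. Each point being counted has $y^\top Qy\le4\rho^2+\varepsilon d^3\le5\rho^2$, and the claim follows. ∎

**Lemma A.3.** *Let $(i,c)$ be single. Condition on $\mathcal H_r$ and on the values of $Y$ at all earlier live pairs. Suppose that $V_r$ does not probe $c$ and that $\operatorname{dist}(\tilde x_i,V_r)\ge\rho\ge1$. Then $Y_{i,c}$ is Gaussian with standard deviation at least $\kappa\rho/7$.*

*Proof.* Each observation is a linear measurement of $A$, either exact or with independent Gaussian noise. The functional it measures is determined by earlier observations. The conditional law of $A$ is therefore Gaussian, on a translate of $\{Z=Z^\top:ZV_r=0\}$, with precision form
$$\Pi(Z)=\frac{\|Z\|_F^2}{2\kappa^2}+\frac1{\nu^2}\sum_{\text{live }(i',c')<(i,c)}(e_{c'}^\top Z\tilde x_{i'})^2.$$
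By Cauchy–Schwarz, the variance of $Y_{i,c}$ is at least $(e_c^\top Z\tilde x_i)^2/\Pi(Z)$ for every nonzero $Z$ in that space. We construct a suitable $Z$.

Let $z$ attain $D_c$ for $V=V_r$, and put $v=Pz=Qz-\varepsilon z$. Optimality gives $(Qz)_{c'}=0$ for $c'<c$ and $(Qz)_c=D_c$. Also $\|v\|^2+\varepsilon\|z\|^2=D_c\le2$. Hence
$$v_c\ge\tfrac12-\varepsilon,\qquad\|v\|^2\le2,\qquad\|(v_1,\dots,v_{c-1})\|\le\sqrt{2\varepsilon}.$$
Take $w=P\tilde x_i/\|P\tilde x_i\|$ and $Z=vw^\top+wv^\top$. Then $ZV_r=0$ and $\|Z\|_F^2\le8$.

Since $(i,c)$ is single, every earlier live pair has $c'<c$. For the same reason, $\tilde x_{i'}$ is supported on coordinates below $c$ whenever $i'\le i$. It follows that
$$|e_{c'}^\top Z\tilde x_{i'}|\le2\sqrt{2\varepsilon}\,d^{3/2},\qquad e_c^\top Z\tilde x_i\ge(\tfrac12-\varepsilon)\rho-\sqrt{2\varepsilon}\,d^{3/2}\ge\rho/3.$$
There are at most $d^2$ earlier pairs, so $\Pi(Z)\le4/\kappa^2+8\varepsilon d^{17}\le5/\kappa^2$. The variance is thus at least $\kappa^2\rho^2/45$. ∎

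Put $a_\rho=\kappa\rho/(140\sqrt\ell)$. Let $\omega(p,j)$ be the number of live pairs $(i,c)$ with $p\le i<j$ whose coordinate is probed by $V_{R+1}$. By Lemma A.2(a), it is likely that
$$\omega(0,N)\le C\ell^2KR. \tag{6}$$

**Lemma A.4.** *It is likely that the following holds for all $0\le r\le R+1$, all $p<j\le N$ and all powers of two $\rho\in[1,\sqrt d]$. If $\operatorname{dist}(x_i,V_r)\ge\rho$ for $p\le i<j$, and*
$$(j-p)\,a_\rho d\ge9\,\omega(p,j)+750\rho^2\ell, \tag{7}$$
*then $\operatorname{dist}(x_j,V_{r+1})\ge2\rho$.*

*Proof.* Write $a=a_\rho$, and note that $\nu\ell\le a<h/4$. Call a live pair *close* if $|Y_{i,c}-\theta_{i,c}|\le2a$.

*Step 1: many single pairs are close.* Given $A$ and the set of live pairs, their thresholds are independent and uniform on $(0,h]$. Moreover, $x_i$ depends only on earlier dithers. So the events
$$\operatorname{dist}(g(x_i)_c-\theta_{i,c},h\mathbb Z)\le a$$
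are independent over the live pairs, each with probability $2a/h$. The number of single pairs in steps $[p,j)$ at which this event occurs is therefore $\mathrm{Bin}(d,\,2a(j-p)(1-h)^{N-1})$.

By Chernoff's bound, it is likely that this number is at least $(j-p)ad/3$ for all $p,j,\rho$ with $(j-p)ad\ge750\ell$. On the likely events above, each such pair has $|g(x_i)_c-\theta_{i,c}|\le a$ and is close.

*Step 2: a close decision could have gone the other way.* Let $Y\sim\mathcal N(\bar y,s^2)$ with $s\ge\kappa\rho/7=20a\sqrt\ell$. For a fixed $\theta$, let $I$ and $I'$ be $[\theta-2a,\theta)$ and $[\theta,\theta+2a]$, in either order. Then
$$\mathbb P(Y\in I)\le2\,\mathbb P(Y\in I')+d^{-4}. \tag{8}$$
Indeed, if $|\bar y-\theta|\le3s\sqrt\ell$, the densities at corresponding points differ by a factor of at most $\exp(2a(3s\sqrt\ell+a)/s^2)\le2$. Otherwise $I$ is at distance at least $2.9s\sqrt\ell$ from $\bar y$, and has probability at most $d^{-4}$.

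*Step 3: each endpoint is improbable.* Fix $r,p,j,\rho$. Condition on $\mathcal H_r$ and on all $Y_{i,c}$ with $i<p$. Then $\tilde x_j$ lies in a known box $\mathcal Y$, where $n_c$ is the number of live pairs of coordinate $c$ in steps $[p,j)$.

Call a single pair $(i,c)$ in these steps *open* if $V_r$ does not probe $c$ and $\operatorname{dist}(\tilde x_i,V_r)\ge\rho$. Whether a pair is open is known before $Y_{i,c}$ is revealed.

Fix $y\in\mathcal Y$. It prescribes the outcome $y_c\in\{0,1\}$ of each single pair $(i,c)$ in these steps. Give each open pair a factor:

- $0$ if its outcome differs from $y_c$;
- $3/2$ if its outcome is $y_c$ and it is close;
- $1$ otherwise.

By Lemma A.3 and (8), each factor has conditional mean at most $1+d^{-4}$. There are at most $d$ factors, so their product has mean at most $2$. Markov's inequality gives
$$\mathbb P(\tilde x_j=y\text{ and at least }n\text{ open pairs are close})\le2(2/3)^n.$$

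*Step 4: union bound.* The conditioning also fixes $V_{r+1}$. Let $\omega'\le\omega(p,j)$ count the live pairs in steps $[p,j)$ whose coordinate it probes. Take $n=2\omega'+250\rho^2\ell$. By Lemma A.2(b), the probability that $\operatorname{dist}(\tilde x_j,V_{r+1})<2\rho$ while at least $n$ open pairs are close is at most
$$2^{\omega'+2}e^{80\rho^2\ell}(2/3)^n\le d^{-8}.$$
There are at most $d^4$ choices of $(r,p,j,\rho)$, so it is likely that this never happens.

Under the hypotheses of the lemma, Step 1 supplies at least $(j-p)ad/3-\omega(p,j)\ge n$ open close pairs. Since $\tilde x=x$, the conclusion follows. ∎

**Completing the proof.** Let $\rho_0$ be the least power of two that is at least $\sqrt{K\ell}$. Put $\rho_*=\gamma\delta\sqrt d/\ell^3$ and $p_0=\lceil\delta N/8\rceil$.

Suppose $U_{i,c}\ge1-h/4$ for some $i<p_0$. On the event of Lemma A.1, this forces $x_{j,c}\ge1$ for all $j\ge p_0$. Each coordinate has such a dither independently, with probability at least $\delta/64$. Since $\delta d\ge\ell/\gamma$, it is likely that
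$$\|x_j\|^2\ge\delta d/128\ge\rho_0^2\qquad\text{for all }j\ge p_0.$$
The last inequality uses $K\le\gamma^2\delta^2d/\ell^6$, which follows from $R\ge1$. From now on, assume that all the likely events occur.

Define stages $(V^{(k)},\rho^{(k)})$ as follows. For $0\le k\le R+1$, use $(V_k,\rho_0)$. After that, keep $V_{R+1}$ and double the radius until it is at least $\rho_*$. This takes at most $\ell$ further stages. We construct indices $p_k\le N$ such that
$$\operatorname{dist}(x_j,V^{(k)})\ge\rho^{(k)}\qquad\text{for }p_k\le j\le N. \tag{9}$$
The case $k=0$ was just proved, since $V_0=\{0\}$.

Given $p_k$, let $p_{k+1}-1$ be the largest $j\in[p_k,N]$ at which (7) fails with $p=p_k$ and $\rho=\rho^{(k)}$. Such a $j$ exists, because (7) fails at $j=p_k$. Lemma A.4 gives (9) for stage $k+1$. The failure of (7) gives
$$p_{k+1}-p_k\le1+\frac{CN\ell^{3/2}}{\sqrt d}\Big(\frac{\omega(p_k,p_{k+1}-1)}{\rho_0}+\rho^{(k)}\ell\Big).$$
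These intervals are disjoint, and the radii of all stages but the last sum to at most $(R+1)\rho_0+2\rho_*$. By (6), every index constructed is therefore at most
$$p_0+R+1+\ell+CN\Big(\ell^3R\sqrt{\frac Kd}+\frac{\ell^{5/2}\rho_*}{\sqrt d}\Big)\le\Big(1-\frac{7\delta}8+C\gamma\delta\Big)N.$$
For small $\gamma$ this is at most $N$, so the construction reaches the last stage.

Thus $\operatorname{dist}(x_N,V_{R+1})\ge\rho_*$. The output belongs to $V_{R+1}$, so its RMSE in the original units is at least $u\rho_*/\sqrt d=\gamma\delta u/\ell^3$. The total failure probability is $O(d^{-2})$. By averaging, some fixed $M$ with $\|M\|\le1$ has failure probability at most $1/d$. ∎

### A.3 Proof of Theorem 2.5

Step 5 makes the output correct in all cases. If $W=0$ or $C_2\eta\ell>1$, then $N=O(L\ell+L\sqrt{d/K})$ and the sequential solver meets the bound. Otherwise there are $O(N/K+L+L\sqrt{d/K})$ windows. It remains to show that each takes $O(L+\log(1/u)+\ell^2)$ expected rounds.

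Fix a window and condition on all earlier dithers. Each $g_i$ is $\eta$-Lipschitz, and $\tau\ge\eta\ge1/d$.

**The warm start.** Let $\bar x$ be the unrounded Euler path from the start of the window. If a path is within distance $D$ of $\bar x$, one update of Step 1 brings it within $D/4+\sqrt d$. By (5), the initial distance is at most $Ce^Ld^2/u$. Hence $\max_i\|y_i^0-\bar x_i\|\le2\sqrt d$, and so
$$\Big\|y^0_i-x_0-\sum_{j<i}g_j(y^0_j)\Big\|\le3\sqrt d. \tag{10}$$
Rounding errors over the window total at most $W\sqrt d$. Together with (10) and $\tau\le1/4$, this shows that $x_i$ and every $y^k_i$ lie within $6W\sqrt d$ of $y_i^0$. The path $y^0$ does not depend on the dithers of this window.

**Affine drifts.** Suppose first that each $g_i$ is affine, with symmetric matrix $J_i$ and $\|J_i\|\le\eta$. Then $J_i[v]=J_iv$. Fix $q=2\lceil\ell\rceil$.

**Lemma A.5.** *For $k\ge m$, every $i$ and every fixed unit vector $v$,*
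$$(\mathbb E\|x_i-y_i^k\|^2)^{1/2}\le3\tau\sqrt d,\qquad\|\langle v,x_i-y_i^k\rangle\|_{L^q}\le C\ell.$$

*Proof.* Let $E_k$ and $B_k$ be the suprema of the two left sides over $i$ and $v$. By (3), $x_i-y_i^{k+1}$ equals $\sum_{j<i}J_j(x_j-y_j^k)$ plus a martingale. The martingale's increment at $(j,c)$ is a multiple of $e_c$. It is bounded by $1$ and has conditional variance at most $|(J_j(x_j-y_j^k))_c|$. Therefore
$$E_{k+1}\le\tau E_k+(\tau\sqrt d\,E_k)^{1/2}\le E_k/2+\tau\sqrt d.$$
In direction $v$, the martingale has $\|\Sigma\|_{L^{q/2}}\le\sum_{j,c}v_c^2\,\eta B_k\le\tau B_k$. The Rosenthal–Burkholder inequality gives
$$B_{k+1}\le\tau B_k+C(\sqrt{q\tau B_k}+q)\le B_k/2+C\ell.$$
Both $E_0$ and $B_0$ are at most $6W\sqrt d$, so $m$ iterations suffice. ∎

Define the flips of the draft and their conditional means by
$$\Delta_j=\lfloor g_j(x_j)+U_j\rfloor-\lfloor\hat g_j+U_j\rfloor,\qquad\bar\Delta_j=g_j(x_j)-\hat g_j=J_j(x_j-y_j^m).$$
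Then $x_i-y_i=\sum_{j<i}\Delta_j$. Put
$$T_{i,c}=\sum_{j<i}\sum_{c'}(J_i)_{cc'}^2\,\Delta_{j,c'}^2.$$

**Lemma A.6.** *It is likely that, for all $(i,c)$, we have $|\Delta_{i,c}|\le1$ and*
$$|(J_i(x_i-y_i))_c|\le F+\frac{T_{i,c}}{8\eta\tau}.$$

*Proof.* By Lemma A.5 and Markov's inequality, each bound $|\bar\Delta_{j,c'}|\le C\eta\ell\le1$ holds with probability $1-d^{-8}$. With (3), this gives the first claim.

Fix $(i,c)$ and let $\lambda=1/(16\eta\tau)$. Split row $c$ of $J_i$ as $w+w'$, where $w$ keeps the entries of absolute value at most $1/(2\lambda)$. Flips are integers, so
$$|w'_{c'}\Delta_{j,c'}|\le2\lambda\,(w'_{c'})^2\Delta_{j,c'}^2.$$

The vector $w$ is fixed and has norm at most $\eta$. Lemma A.5 therefore gives, with probability $1-d^{-8}$,
$$\Big|\sum_{j<i}\langle w,\bar\Delta_j\rangle\Big|\le C\eta\tau\ell.$$

For either choice of sign, put $Z_{j,c'}=\pm\lambda w_{c'}\Delta_{j,c'}\mathbb 1\{|\bar\Delta_{j,c'}|\le1\}$. Then $|Z_{j,c'}|\le1/2$, and on this range $e^{z-z^2}\le1+z$. It follows that
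$$\exp\sum_{j<i,\ c'}\big(Z_{j,c'}-Z_{j,c'}^2-\mathbb E[Z_{j,c'}\mid\text{past}]\big)$$
has mean at most $1$. So with probability $1-O(d^{-6})$,
$$\Big|\sum_{j<i}\langle w,\Delta_j\rangle\Big|\le C\eta\tau\ell+\lambda\sum_{j<i,\ c'}w_{c'}^2\Delta_{j,c'}^2+\frac{8\ell}\lambda.$$
Adding the contribution of $w'$ gives the bound $F+2\lambda T_{i,c}$ when $C_2$ is large. A union bound over $(i,c)$ completes the proof. ∎

**Lemma A.7.** *We have $\mathbb E|S|\le CK\ell$, and it is likely that $z=x$.*

*Proof.* Draw all signs in advance. Each $r^k_{i,c}$ is a function of the signs and of the dithers before step $i$. Given these, $\mu_{i,c}$ is uniform on $[0,\frac12]$. By Lemma A.5,
$$\mathbb E|S_0|\le2\sum_{i,c}\mathbb Er^0_{i,c}\le2WdF+2W\sqrt d\,\eta\cdot6\tau\sqrt d\le C\tau^2d\ell\le CK\ell.$$
The signs of generation $k$ are independent of $S_k$, so $\mathbb E\sum_cq^k_{i,c}\le\eta^2\,\mathbb E|S_k|$. Hence
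$$\mathbb E|S_{k+1}|\le2\sum_{i,c}\frac{\mathbb Eq^k_{i,c}}{4\eta\tau}\le\frac12\mathbb E|S_k|.$$
This proves the size bound. Since $|S_0|\le d^2$, it also shows that $S_m=\emptyset$ is likely.

Given $S_k$, the variable $q^k_{i,c}$ is an average of $m$ independent squared Rademacher sums. Each square is nonnegative, with second moment at most three times its squared mean. By the lower-tail bound for nonnegative variables, $q^k_{i,c}$ is below half its mean with probability at most $e^{-m/24}$.

It is therefore likely that $S_m=\emptyset$ and that, for all $(i,c)$,
$$r^m_{i,c}\ge|g_i(y_i)_c-\hat g_{i,c}|+F+\frac1{8\eta\tau}\sum_{(j,c')\in S,\ j<i}(J_i)_{cc'}^2. \tag{11}$$

Assume (11) and the event of Lemma A.6. We show by induction on $i$ that $S$ contains every flip. If it contains all flips before step $i$, then the sum in (11) is at least $T_{i,c}$. So
$$|\bar\Delta_{i,c}|\le|g_i(y_i)_c-\hat g_{i,c}|+|(J_i(x_i-y_i))_c|\le r^m_{i,c}.$$
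A flip at $(i,c)$ requires $\mu_{i,c}\le|\bar\Delta_{i,c}|$, and so implies $(i,c)\in S$.

Outside $S$, the draft's increments are thus correct. On $S$, symmetry gives
$$g_i(y_i)_c+\langle J_ie_c,z_i-y_i\rangle=g_i(z_i)_c.$$
A second induction on $i$ gives $z=x$. ∎

Steps 1–3 take $O(L+\log(1/u)+\ell^2)$ rounds, and Step 4 takes $\lceil|S|/K\rceil$. The sequential fallback costs at most $d$ rounds and has probability $O(d^{-2})$. This proves the theorem for affine drifts.

**General drifts.** Let $\tilde g_i$ be the first-order Taylor polynomial of $g_i$ at $y_i^0$. It is affine, with a symmetric matrix of norm at most $\eta$. It does not depend on the window's dithers, and it satisfies (10). The affine analysis therefore applies to $\tilde g$, started from the same $y^0$.

Run recursion (2) and Steps 2–4 for both $g$ and $\tilde g$, with the same dithers and signs. Every evaluation in these runs is within $7W\sqrt d$ of $y_i^0$. In that ball,
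$$\|g_i-\tilde g_i\|\le\tfrac12hHu\,(7W\sqrt d)^2=O(d^{-8}).$$

Each run makes $O(d^2\ell)$ discrete decisions, which are floors and tests $\mu_{i,c}\le r^k_{i,c}$. Suppose that the affine run has $z=x$ and that all decisions so far agree. Then the real numbers entering the next decision differ by $O(d^{-5})$ between the runs. For the radii, this uses $\|J_i[v_i^s]\|\le\sqrt d$ and $1/(\eta\tau)\le d^2$. For Step 4, it uses $\|z_i-y_i\|\le12W\sqrt d$.

In the affine run, a decision at $(i,c)$ compares $U_{i,c}$ with numbers determined by the signs and earlier dithers. It is therefore within $O(d^{-5})$ of changing with probability $O(d^{-5})$. By a union bound, it is likely that the two runs agree in every decision.

In that case the run for $g$ has the same set $S$ and also ends with $z=x$. On the exceptional event, Steps 4 and 5 take $O(d^2)$ rounds, which adds $O(1)$ to the expectation. ∎

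### A.4 Proof of Corollary 2.6

For the upper bound, use either the sequential solver or the solver of Theorem 2.5, stopped at three times the bound on its expected number of rounds.

Theorem 2.4 with $\delta=1/2$ gives $R^*=\Omega(\min\{N,\sqrt{d/K}/\ell^3\})$.

It remains to show that $R^*\ge N/K$. Let $s_0,\dots,s_{N-1}$ be independent fair bits. In the original units, set $f(x,t)=uNs_ie_1$ for $t\in[t_i,t_{i+1})$, and $f(x,1)=0$. This drift is admissible, and $x_N=x_0+u(\sum_is_i)e_1$. If $KR<N$, some bit is never queried, so the output is correct with probability at most $1/2$. Combining the two lower bounds gives the claim. ∎
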